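\documentclass[a4paper]{amsart}
\usepackage{microtype}
\usepackage{amssymb}
\usepackage{braket}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cert}{cert}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\rank}{rank}
\newcommand{\n}{\overline}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}

\title[Weighted \MakeLowercase{d}-DNNF states in polylogarithmic depth]{Preparing weighted \MakeLowercase{d}-DNNF states in polylogarithmic depth and near-linear size}
\author{Claude}
\date{Autonomous unpublished manuscript}

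\begin{document}

\begin{abstract}
Hegeman, Lee and Laarman prepare the quantum state described by a weighted d-DNNF $D$ of size $s$ with $O(s)$ gates and qubits, in depth $O(\depth(D)\log s)$.
We remove the dependence on $\depth(D)$: the state can be prepared exactly on $O(s)$ qubits in depth $O(\log^4 s)$, using $O(s\log^3 s)$ one- and two-qubit gates with all-to-all connectivity.
For weighted decision-DNNF on $n$ variables we also obtain a trade-off between depth and ancillas, valid down to $O(n\log^3 s)$ ancillas.
In the worst case, both results are optimal up to polylogarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Preparing a generic $n$-qubit state takes exponentially many gates \cite{sun}, so efficient state preparation has to start from a succinct description.
Hegeman, Lee and Laarman \cite{hll} recently showed that weighted d-DNNF, a weighted version of a standard language in knowledge compilation \cite{darwiche}, is a suitable one.
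From a weighted d-DNNF $D$ of size $s$ they obtain a circuit for $\sum_\alpha D(\alpha)\ket\alpha$ with $O(s)$ gates, width $O(s)$ and depth $O(\depth(D)\log s)$.
Their circuit goes through $D$ one level at a time.
But $\depth(D)$ can be proportional to $s$, and it is at least $n$ for any decision diagram that reads all $n$ variables along some path.

We show that the depth of $D$ need not be paid for.
Every state described by a weighted d-DNNF can be prepared exactly in depth $O(\log^4 s)$, still at width $O(s)$, with $O(s\log^3 s)$ gates.
The worst-case product of width and depth thus drops from about $s^2$ to $O(s\log^4 s)$, against a lower bound of $\Omega(s)$.
We assume neither smoothness nor a variable order or other structure.
General methods for parallelizing arithmetic circuits \cite{vsbr,mrk} do not give such bounds, as they keep track of all pairs of gates.

For decision-DNNF, which includes the weighted FBDD of \cite{tanaka}, we can also use far fewer than $s$ ancillas.
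For a suitable constant $C$, any $m\geq Cn\log^3 s$ ancillas suffice for depth $O(s\log^4 s/m+\log^2 s)$.

\subsection*{Structure of the paper}
After the definitions in Section~\ref{sec:defs}, the results are stated in Section~\ref{sec:results} and the construction is sketched in Section~\ref{sec:overview}.
Section~\ref{sec:parallel} builds two classical subroutines, from which Sections~\ref{sec:algorithm} to~\ref{sec:normal} derive the main theorem.
Section~\ref{sec:decision} treats decision-DNNF, and Section~\ref{sec:related} compares with earlier work.

\section{Definitions}\label{sec:defs}
Throughout, $\log k$ stands for $\max(1,\log_2 k)$.
A \emph{multitree} is a directed acyclic graph with at most one path from any vertex to any other.
Subgraphs and reversals of multitrees are multitrees.
Every vertex counts as reachable from itself.

\subsection{Weighted d-DNNF}
We use the model of \cite{hll}.
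A \emph{weighted d-DNNF} $D$ is an arithmetic circuit whose gates are literals $x,\n x$, products $\prod_i a_i$ (AND-gates), and sums $\sum_i w_ia_i$ with nonzero complex weights (OR-gates).
Write $\var(g)$ for the set of variables that occur at or below $g$, and $g(\alpha)$ for the value of $g$ under a Boolean assignment $\alpha$.
Two conditions are imposed.
\begin{itemize}
\item \emph{Decomposability}: the children of an AND-gate have pairwise disjoint sets of variables.
\item \emph{Determinism}: under every assignment, at most one summand of an OR-gate is nonzero.
\end{itemize}
In particular, an OR-gate is nonzero if and only if one of its children is.
We direct wires from parent to child.
As in \cite{hll}, there are no constant gates, each literal occurs at most once, and all gates are reachable from the output gate $r$.
We write $s=|D|$ for the number of gates and wires, and $n=|\var(r)|$.

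A \emph{2-d-DNNF} has fan-in and fan-out at most 2 and no unary AND-gates.
We call it \emph{normalized} if the weights $w,w'$ of each binary OR-gate satisfy $|w|^2+|w'|^2=1$ and each unary OR-gate has weight 1.

A \emph{decision-DNNF} is a d-DNNF in which every OR-gate is unary or a \emph{decision} on some variable $x$.
A decision has two children: one is $x$ or an AND-gate with child $x$, and the other is $\n x$ or an AND-gate with child $\n x$.
Weighted free binary decision diagrams (FBDD) translate to weighted decision-DNNF of linear size.

The following is a version of the Strahler number.

\begin{definition}
The \emph{rank} of a gate in a 2-d-DNNF is 0 if it is a literal, $k+1$ if it is an AND-gate whose children both have rank $k$, and the largest rank of a child otherwise.
We put $\rank(D)=\rank(r)$.
\end{definition}

An AND-gate has at most one child of its own rank.
Induction and decomposability give $2^{\rank(g)}\leq|\var(g)|$, so $\rank(D)\leq\log n$.

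\subsection{Certificates}
A \emph{selection} $\zeta$ chooses one child for every OR-gate.
Let $D_\zeta$ be the graph formed by the chosen wires and all wires leaving AND-gates, and let $\tau(\zeta)$ be the set of gates reachable from $r$ in $D_\zeta$.
The sets $\tau(\zeta)$ are the \emph{certificates} of $D$, and together they form $\cert(D)$.
Write $Z(\alpha)$ for the set of gates that are nonzero under $\alpha$.
A selection \emph{follows} $\alpha$ if it chooses a child in $Z(\alpha)$ wherever there is one.
We need the following standard properties.

\begin{fact}\label{fact:cert}
Let $D$ be a weighted d-DNNF.
\begin{enumerate}
\item Every $D_\zeta$ is a multitree.
\item Every gate is nonzero under some assignment.
\item A certificate contains exactly one child of each of its OR-gates.
\item If $D(\alpha)=0$, then $\alpha$ satisfies the literals of no certificate.
Otherwise it satisfies those of exactly one certificate $T(\alpha)$.
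Moreover, $T(\alpha)\subseteq Z(\alpha)$, and $T(\alpha)=\tau(\zeta)$ for every $\zeta$ that follows $\alpha$.
\end{enumerate}
\end{fact}
\begin{proof}
Two paths in $D_\zeta$ can only separate at an AND-gate, after which they run through gates with disjoint, nonempty sets of variables.
This proves (1).
It also shows that the literals reachable from a gate $g$ in $D_\zeta$ have distinct variables, so some assignment satisfies them all.
By induction from the leaves, any such assignment makes every gate reachable from $g$ in $D_\zeta$ nonzero.
This gives (2), and by determinism (3).
It also shows that if $\alpha$ satisfies the literals of $\tau(\zeta)$, then $D(\alpha)\neq0$ and $\zeta$ chooses the unique nonzero child at each OR-gate of $\tau(\zeta)$.
Conversely, if $D(\alpha)\neq0$ and $\zeta$ follows $\alpha$, then $\tau(\zeta)\subseteq Z(\alpha)$ by induction from the root.
This gives (4).
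\end{proof}

The \emph{value} $\val(\tau)$ of a certificate is the product of the weights on the wires from its OR-gates to their children in $\tau$.
If $D(\alpha)\neq0$, then $D(\alpha)=\val(T(\alpha))$.

\subsection{Quantum state preparation}
Let $\chi(\tau)$ be the product state in which the qubit of $x$ is $\ket1$ if $x\in\tau$, is $\ket0$ if $\n x\in\tau$, and is $\ket+$ otherwise.
The two vectors associated with $D$ in \cite{hll} are
\[
S_1(D)=\sum_\alpha D(\alpha)\ket\alpha
\qquad\text{and}\qquad
S_2(D)=\sum_{\tau\in\cert(D)}\val(\tau)\chi(\tau).
\]
We say that $D$ \emph{describes} $\psi$ if $\psi$ is a unit vector equal to $S_1(D)$ or $S_2(D)$.
A circuit \emph{prepares} $\psi$ with $m$ ancillas if it maps $\ket{0^{n+m}}$ exactly to $\psi\otimes\ket{0^m}$.
Its \emph{width} is $n+m$.

As in \cite{hll}, the gate set is $\{X,CX\}\cup SU(2)$, any two qubits may interact, and there are no measurements.
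Our constructions also use single-qubit unitaries with up to two controls.
Appendix~\ref{app:gates} removes these at a constant-factor cost.

\subsection{Reversible computation}
A Boolean circuit is \emph{bounded} if its fan-in and fan-out are at most a fixed constant.
A quantum circuit computes a function $f$ \emph{cleanly} if it maps $\ket u\ket y\ket0$ to $\ket u\ket{y\oplus f(u)}\ket0$.
We then say that it \emph{adds} $f(u)$ to the second register, and we call the qubits of the third register \emph{work qubits}.
Sets are encoded as bit vectors unless stated otherwise.

\begin{fact}[Bennett \cite{bennett}]\label{fact:bennett}\leavevmode
\begin{enumerate}
\item A bounded Boolean circuit with $S$ nodes and depth $d\geq1$ gives a clean circuit with $O(S)$ gates, $O(S)$ work qubits and depth $O(d)$.
\item Consider a sequence of clean computations, each reading the input and earlier results.
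Its last result can be computed cleanly with at most twice the total gate count and depth.
The work qubits needed are those for the intermediate results, plus the largest number used by a single computation.
\item If $f'(f(u))=u$, then a clean computation of $f$ followed by one of $f'$ maps $\ket u\ket0$ to $\ket0\ket{f(u)}$.
\end{enumerate}
\end{fact}

In (1) and (2), one writes each intermediate value to fresh qubits and later undoes these steps in reverse order.
The depth bound in (1) holds because each gate shares qubits with $O(1)$ other gates of its level.

\section{Main results}\label{sec:results}
The main theorem has a parameter $b$, the number of gates of $D$ that are processed at once.
Its proof takes up Sections~\ref{sec:parallel} to~\ref{sec:normal}.

\begin{theorem}\label{thm:blocks}
Let $D$ be a weighted 2-d-DNNF with $N$ gates that describes $\psi$, and let $b$ be an integer with $1\leq b\leq N$.
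Then $\psi$ can be prepared with $O(N\log^3 b)$ gates and $N+O(b\log^2 b)$ ancillas in depth
\[
O\bigl((N/b+\rank(D))\log^2 b\bigr).
\]
\end{theorem}

Any weighted d-DNNF can be turned into a 2-d-DNNF with $N=O(s)$ gates (Lemma~\ref{lem:normal}).
Taking $b=\lceil N/\log^2N\rceil$ or $b=N$ then gives:

\begin{corollary}\label{cor:main}
Every $n$-qubit state described by a weighted d-DNNF of size $s$ can be prepared with $O(s\log^3 s)$ gates in each of the following ways:
\begin{enumerate}
\item at width $O(s)$, in depth $O(\log^4 s)$;
\item at width $O(s\log^2 s)$, in depth $O(\log n\log^2 s)$.
\end{enumerate}
\end{corollary}

For decision-DNNF we do not need an ancilla for every gate.

\begin{theorem}\label{thm:decision}
There is a constant $C$ with the following property.
Let $\psi$ be an $n$-qubit state described by a weighted decision-DNNF of size $s$, and let $m\geq Cn\log^3 s$.
Then $\psi$ can be prepared with $O(s\log^3 s)$ gates and at most $m$ ancillas in depth
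\[
O\left(\frac{s\log^4 s}{m}+\log^2 s\right).
\]
\end{theorem}

With unit-cost complex arithmetic, as in \cite{hll}, all these circuits can be generated in polynomial time.
There is also a variant of Corollary~\ref{cor:main}(1), with $O(s\log^4 s)$ gates, width $O(s)$ and depth $O(\log^6 s)$, that can be generated in time $s\log^{O(1)}s$; see Section~\ref{sec:complexity}.

Known lower bounds show that only logarithmic factors remain to be gained in the worst case.
Some $k$-qubit states need $\Omega(2^k)$ gates, and for each $m$ some need depth $\Omega(k+2^k/(k+m))$ with $m$ ancillas \cite[Theorem~3 and Corollary~4]{sun}.
Given $\log s\leq n\leq s$, write such a state with $k=\lfloor\log s\rfloor$ as a weighted decision tree, and multiply by $n-k$ fresh negative literals.
This gives decision-DNNF of size $O(s)$ on $n$ variables whose states need $\Omega(s)$ gates, respectively depth
\[
\Omega\left(\frac{s}{n+m}+\log s\right).
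\]
So the depth in Theorem~\ref{thm:decision} is within a factor $O(\log^4 s)$ of optimal throughout its range.
Likewise, no method of polylogarithmic depth can improve the width in Corollary~\ref{cor:main} by more than a polylogarithmic factor.

\section{Construction overview}\label{sec:overview}
We keep the plan of \cite{hll}: create the weighted superposition of certificates, write the corresponding assignments, and erase the certificates with the help of the nonzero gates.
The difficulty is to do this without walking along the wires of $D$.

To create a certificate, we put the choices of many OR-gates in superposition at once, before knowing which of them will be reached.
Finding the certificate is then a reachability problem in the multitree $D_\zeta$.
Choices at gates that were not reached remain unentangled and can be rotated back, as in Rosenthal's preparation of arbitrary states \cite{rosenthal}.
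In a multitree the descendants of each vertex form a tree, so reachability can be solved by tree contraction \cite{miller-reif,allender-lange}, with only two pointers per vertex.

Erasing the certificate is harder, since we have to recover it from the assignment $\alpha$ alone.
At a general OR-gate there is no local way to see which child is nonzero, and the two subcircuits may overlap heavily.
We therefore explore both, but only along wires that are \emph{live}, meaning that they are not blocked by a zero factor.
The main observation is that the live wires form a multitree as well.

\begin{example}
Let $e$ and $o$ be the gates for even and odd parity in the usual decision diagram on $z_1,\dots,z_k$, and let $g=(x\times e)+(y\times o)$.
If $x=y=1$, there are live paths from $g$ to both $e$ and $o$, and the nonzero child of $g$ depends on every $z_i$.
The gates $e$ and $o$ share almost all their descendants.
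Still, for fixed $z_1,\dots,z_k$, the two runs through the diagram never meet.
\end{example}

To know which wires are live, we must already know the values of some gates.
The rank resolves this circularity: whether a wire between two gates of equal rank is live depends only on gates of lower rank.
So $\rank(D)+1$ reachability computations evaluate all of $D$.
To keep the width linear, we split the gates of each rank further into blocks of at most $b$ gates, and use the same work qubits for all blocks.

\section{Parallel subroutines}\label{sec:parallel}
\subsection{Reachability in multitrees}
Call a quantum circuit \emph{$k$-efficient} if it has $O(k\log^3k)$ gates, depth $O(\log^2k)$ and $O(k\log^2k)$ work qubits.
We use two standard consequences of sorting networks, which are proved in Appendix~\ref{app:sorting}.

\begin{lemma}\label{lem:sorting}
There are bounded Boolean circuits for the following tasks.
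\begin{enumerate}
\item Sorting $k$ words of $\ell$ bits, in size $O(k\ell\log k)$ and depth $O(\log k+\ell)$.
\item Given a table of $k$ words of $O(\log k)$ bits and $2k$ addresses, returning the addressed words, in size $O(k\log^2k)$ and depth $O(\log k)$.
\end{enumerate}
\end{lemma}

The next lemma is a circuit version of parallel reachability in graphs with unique paths \cite{chytil,allender-lange}.

\begin{lemma}\label{lem:reach}
Fix a directed acyclic graph with $k$ vertices and out-degree at most 2.
There is a $k$-efficient clean circuit that takes a set $A$ of edges and a set $M$ of vertices and, whenever $A$ forms a multitree, returns the set of vertices from which $M$ is reachable along $A$.
\end{lemma}
\begin{proof}
Let $y(u)$ be the desired output bit of vertex $u$.
Each vertex keeps a bit $\mu(u)$ and a list $\pi(u)$ of at most two of its proper descendants, so that
\[
y(u)=\mu(u)\lor\bigvee_{v\in\pi(u)}y(v).
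\]
Initially $\mu$ is the indicator of $M$, and $\pi(u)$ lists the successors of $u$ in $A$.
In one round, all vertices $u$ do the following simultaneously, reading the data of the previous round.
For each entry $v$ of $\pi(u)$ with $|\pi(v)|\leq1$, replace that entry by the contents of $\pi(v)$, and replace $\mu(u)$ by $\mu(u)\lor\mu(v)$.
This preserves the invariant, and no list gets longer.

We claim that all lists are empty after $\lceil\log_{4/3}k\rceil$ rounds, so that $\mu=y$.
Let $U(u)$ be the tree obtained by unfolding the lists from $u$: it has a root and, below it, a copy of $U(v)$ for each entry $v$ of $\pi(u)$.
Since $A$ is a multitree, $U(u)$ initially has at most $k$ nodes.
A round changes this tree as follows, from the top down.
The root is kept.
A child of a kept node is removed if it has at most one child, and is kept otherwise.
The child of a removed node is kept and attached to its grandparent.

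Suppose the tree has $e\geq1$ nodes besides the root.
It has fewer nodes with two children than leaves, so at least $e/2$ of these $e$ nodes have at most one child.
Each such node is either removed or is the only child of a removed node.
Hence at least $e/4$ nodes are removed, which proves the claim.

A round consists of one lookup in the table of pairs $(\mu(v),\pi(v))$, with a dummy address for each unused list position, followed by a local update of $O(\log k)$ bits per vertex.
By Lemma~\ref{lem:sorting} and Fact~\ref{fact:bennett}(1), it has a clean circuit with $O(k\log^2k)$ gates and work qubits and depth $O(\log k)$.
The results of all rounds together take $O(k\log^2k)$ bits.
Fact~\ref{fact:bennett}(2) finishes the proof.
\end{proof}

\subsection{Live wires}
From here up to and including Section~\ref{sec:complexity}, $D$ is a normalized weighted 2-d-DNNF with $N$ gates.

\begin{definition}
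A wire from $g$ to $a$ is \emph{live} under $\alpha$ if $g$ is an OR-gate, or if $g$ is an AND-gate whose other child is nonzero under $\alpha$.
\end{definition}

Note that both ends of a live wire may be zero under $\alpha$.
The proof below therefore applies determinism to a different assignment.

\begin{lemma}\label{lem:live}
Under every assignment $\alpha$, the live wires form a multitree.
\end{lemma}
\begin{proof}
Suppose two distinct live paths have the same start and the same end $h$.
Let $g$ be the gate where they first separate, and let $a,a'$ be its children.
Both $\var(a)$ and $\var(a')$ contain the nonempty set $\var(h)$, so $g$ is an OR-gate.

By Fact~\ref{fact:cert}(2), there is an assignment $\beta$ that agrees with $\alpha$ outside $\var(h)$ and has $h(\beta)\neq0$.
We show that all gates on the two paths are nonzero under $\beta$, working back from $h$.
Let $u\to v$ be a wire on one of the paths, with $v(\beta)\neq0$.
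If $u$ is an OR-gate, then $u(\beta)\neq0$.
If $u=v\times v'$, then $\var(v')$ is disjoint from $\var(v)\supseteq\var(h)$.
Hence $v'(\beta)=v'(\alpha)$, which is nonzero because the wire is live, and again $u(\beta)\neq0$.

In particular, $a(\beta)$ and $a'(\beta)$ are both nonzero.
This contradicts determinism.
\end{proof}

\subsection{Blocks}\label{subsec:blocks}
Sort the gates by decreasing rank, breaking ties so that parents precede children.
No child has a higher rank than its parent, so this is a topological order, and it starts with $r$.
Cut it into consecutive \emph{blocks} $B_1,\dots,B_t$, each consisting of at most $b$ gates of a single rank, with
\begin{equation}\label{eq:blocks}
t\leq N/b+\rank(D)+1.
\end{equation}
Put $G_i=B_1\cup\dots\cup B_i$ and $G_0=\varnothing$.
The first subroutine evaluates a block from the blocks after it.

\begin{lemma}\label{lem:up}
There is a $|B_i|$-efficient clean circuit $\Up_i$ that computes $Z(\alpha)\cap B_i$.
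It reads only the values under $\alpha$ of the variables with a literal in $B_i$, and the bits of $Z(\alpha)$ for the children of $B_i$ that lie outside $G_i$.
\end{lemma}
\begin{proof}
Let $A$ be the set of live wires with both ends in $B_i$.
Let $M\subseteq B_i$ consist of the satisfied literals, the OR-gates with a nonzero child outside $B_i$, and the AND-gates with two nonzero children outside $B_i$.
Since the block has a single rank, each of its AND-gates has at most one child in the block.
So $A$ and $M$ can be computed from the given bits, by a bounded circuit of size $O(|B_i|)$ and constant depth.

A gate of $B_i$ is nonzero if and only if it is in $M$ or has a wire in $A$ to a nonzero gate.
By induction, this holds if and only if it reaches $M$ along $A$.
By Lemma~\ref{lem:live}, $A$ is a multitree, so Lemma~\ref{lem:reach} applies.
\end{proof}

The second subroutine extends a certificate by one block.
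Let $A$ be a set of wires that end in $B_i$.
Say that $A$ \emph{fits} a selection $\zeta$ if
\begin{enumerate}
\item[(F1)] every wire of $A$ that starts in $B_i$ belongs to $D_\zeta$, and
\item[(F2)] a wire from $\tau(\zeta)$ to $B_i$ belongs to $A$ if and only if it belongs to $D_\zeta$.
\end{enumerate}

\begin{lemma}\label{lem:down}
There is a $|B_i|$-efficient clean circuit $\Down_i$ that computes $\tau(\zeta)\cap B_i$ from any set $A$ that fits $\zeta$, together with the bits of $\tau(\zeta)$ for the parents of $B_i$ that lie in $G_{i-1}$.
This also holds if the blocks are arbitrary intervals of a topological order.
\end{lemma}
\begin{proof}
Let $M$ consist of $r$ if $i=1$, and otherwise of the ends of the wires in $A$ that start in $\tau(\zeta)\cap G_{i-1}$.
A path from $r$ to a gate of $B_i$ first runs through $G_{i-1}$ and then stays in $B_i$.
So by (F2), $\tau(\zeta)\cap B_i$ is the set of gates reachable from $M$ along the wires of $A$ inside $B_i$.
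These wires form a multitree by (F1) and Fact~\ref{fact:cert}(1).
Apply Lemma~\ref{lem:reach} to the block with its wires reversed.
That graph has out-degree at most 2, because $D$ has fan-out at most 2.
\end{proof}

\section{The state preparation algorithm}\label{sec:algorithm}
We now define a circuit $Q_b(D)$ for $S_2(D)$.
It has an output qubit $v_x$ for each variable and an ancilla $q_g$ for each gate, literals included.
For a set $\sigma$ of gates, $\ket\sigma$ denotes the basis state of the $q_g$ with ones exactly on $\sigma$.
All other ancillas are work qubits, shared between the blocks.

For a binary OR-gate $p$, let $a_p$ be the child that comes first in the order, and let $w_p,w_p'$ be the weights of the first and second child.
The \emph{coin state} of $p$ is
\[
\gamma_p=w_p\ket1+w_p'\ket0,
\]
where 1 stands for choosing $a_p$ and 0 for choosing the other child.
Fix $U_p\in SU(2)$ with $U_p\ket0=\gamma_p$.
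Let $O_i$ be the set of binary OR-gates $p$ with $a_p\in B_i$.
Then $O_i\subseteq G_i$ and $|O_i|\leq2|B_i|$.

There are three subcircuits for each block.
\begin{itemize}
\item The subcircuit $P_i$ uses one work qubit $z_p$ for each $p\in O_i$, and has three steps.
\begin{enumerate}
\item[(a)] Apply $U_p$ to $z_p$ for all $p\in O_i$.
\item[(b)] Let $\sigma$ be the set held by the $q_g$ with $g\in G_{i-1}$.
Let $A(\sigma,z)$ consist of the wires $p\to g$ with $g\in B_i$ for which one of the following holds:
$p$ is not a binary OR-gate;
$p\in O_i$ and $z_p$ chooses $g$;
or $p$ is a binary OR-gate with $a_p\in G_{i-1}\setminus\sigma$.
Run $\Down_i$ on $A(\sigma,z)$ and $\sigma$, and add the result to the $q_g$ with $g\in B_i$.
\item[(c)] For all $p\in O_i$, flip $z_p$ if $q_p=q_{a_p}=1$, and apply $U_p^{-1}$ to $z_p$ if $q_p=0$.
\end{enumerate}
\item The subcircuit $E_i$ runs $\Up_i$ on the $v_x$ and the $q_g$ with $g\notin G_i$, and adds the result to the $q_g$ with $g\in B_i$.
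\item The subcircuit $R_i$ runs $\Up_i$ on the same inputs to obtain a set $Y\subseteq B_i$.
It then runs $\Down_i$ on the set of wires that end in $Y$ and on the $q_g$ with $g\in G_{i-1}$, and adds the result to the $q_g$ with $g\in B_i$.
\end{itemize}
In step (b), in $E_i$ and in $R_i$, the value that is added does not depend on the qubits it is added to.
So all three are clean computations, by Fact~\ref{fact:bennett}(2).

The circuit $Q_b(D)$ has four layers.
\begin{enumerate}
\item The \emph{certificate layer} applies $P_1,\dots,P_t$ in this order.
\item The \emph{variable layer} applies, for every variable $x$, the gate $X$ to $v_x$ if $q_x=1$, and the gate $H$ to $v_x$ if $q_x=q_{\n x}=0$.
The bit of a literal that does not occur in $D$ is read as 0.
\item The \emph{exchange layer} applies $R_i$ and then $E_i$, for $i=t,\dots,1$.
\item The \emph{reset layer} applies $E_1,\dots,E_t$ in this order.
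\end{enumerate}

\section{Correctness}\label{sec:correctness}
Let $\pre_i=\{\tau\cap G_i:\tau\in\cert(D)\}$.
For $\sigma\in\pre_i$, let $\val_i(\sigma)$ be the product, over all $p\in\sigma\cap(O_1\cup\dots\cup O_i)$, of $w_p$ if $a_p\in\sigma$ and of $w_p'$ otherwise.
Then $\pre_t=\cert(D)$, and $\val_t=\val$ because unary gates have weight 1.
We write $[\,\cdot\,]$ for the truth value of a statement.

\begin{lemma}\label{lem:certificate-layer}
After $P_1,\dots,P_i$, the $q_g$ are in state $\sum_{\sigma\in\pre_i}\val_i(\sigma)\ket\sigma$ and all other qubits are $\ket0$.
\end{lemma}
\begin{proof}
This holds for $i=0$.
Assume it for $i-1$.

Fix $\sigma\in\pre_{i-1}$ and $z\in\{0,1\}^{O_i}$.
Gates in $O_i$ have no child in $G_{i-1}$, so $\tau(\zeta)\cap G_{i-1}$ does not depend on their choices.
Hence there is a selection $\zeta$ that agrees with $z$ on $O_i$ and has $\tau(\zeta)\cap G_{i-1}=\sigma$.
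We check that $A(\sigma,z)$ fits every such $\zeta$.
Consider a wire $p\to g$ with $g\in B_i$.
If $p$ is not a binary OR-gate, or if $p\in O_i$, then the wire is in $A(\sigma,z)$ exactly when it is in $D_\zeta$.
In the remaining case, $g$ is the second child of $p$, and both $p$ and $a_p$ lie in $G_{i-1}$.
Then (F1) does not concern this wire.
If $p\in\tau(\zeta)$, then by Fact~\ref{fact:cert}(3) the selection chooses $g$ exactly when $a_p\notin\sigma$, as (F2) requires.

By Lemma~\ref{lem:down}, step (b) therefore maps $\ket\sigma\ket z$ to $\ket{F(\sigma,z)}\ket z$, where $F(\sigma,z)=\tau(\zeta)\cap G_i\in\pre_i$ for any $\zeta$ as above.
We claim that, for $\sigma'\in\pre_i$, we have $F(\sigma,z)=\sigma'$ if and only if
\begin{equation}\label{eq:fibre}
\sigma=\sigma'\cap G_{i-1}
\quad\text{and}\quad
z_p=[a_p\in\sigma']\ \text{ for all }p\in O_i\cap\sigma'.
\end{equation}
Necessity follows from Fact~\ref{fact:cert}(3).
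For sufficiency, write $\sigma'=\tau(\zeta')\cap G_i$, and obtain $\zeta$ from $\zeta'$ by overwriting the choices on $O_i$ with $z$.
Since $O_i\subseteq G_i$, condition \eqref{eq:fibre} says that no choice at a gate of $\tau(\zeta')$ changes.
So $\tau(\zeta)=\tau(\zeta')$, and $F(\sigma,z)=\sigma'$.

Condition \eqref{eq:fibre} leaves the $z_p$ with $p\notin\sigma'$ free.
The amplitudes of the other $z_p$ multiply to $\val_i(\sigma')/\val_{i-1}(\sigma)$.
Grouping terms by $\sigma'$, the state after step (b) is thus
\[
\sum_{\sigma'\in\pre_i}\val_i(\sigma')\ket{\sigma'}
\otimes\bigotimes_{p\in O_i\cap\sigma'}\ket{[a_p\in\sigma']}_{z_p}
\otimes\bigotimes_{p\in O_i\setminus\sigma'}(\gamma_p)_{z_p}.
\]
In every term, step (c) returns all $z_p$ to $\ket0$ without changing the amplitude.
\end{proof}

\begin{lemma}\label{lem:erase}
If $D(\alpha)\neq0$, then the exchange and reset layers together map $\ket{T(\alpha)}\ket\alpha$ to $\ket\varnothing\ket\alpha$.
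\end{lemma}
\begin{proof}
Write $T=T(\alpha)$ and $Z=Z(\alpha)$, and let $\zeta$ follow $\alpha$, so that $T=\tau(\zeta)$.
Put
\[
\eta_i=(T\cap G_i)\cup(Z\setminus G_i).
\]
Suppose the $q_g$ hold $\eta_i$.
They agree with $Z$ outside $G_i$, so $R_i$ obtains $Y=Z\cap B_i$ by Lemma~\ref{lem:up}.
By determinism, every wire that ends in $Z$ belongs to $D_\zeta$.
Conversely, a wire of $D_\zeta$ that starts in $T$ ends in $T\subseteq Z$.
So the set of wires that end in $Y$ fits $\zeta$.
The $q_g$ agree with $T$ on $G_{i-1}$, so by Lemma~\ref{lem:down}, $R_i$ adds $T\cap B_i$ to the block, which clears it.
Next, $E_i$ writes $Z\cap B_i$ there, and the $q_g$ hold $\eta_{i-1}$.

The exchange layer therefore turns $\eta_t=T$ into $\eta_0=Z$.
In the reset layer, $E_i$ finds the blocks after $B_i$ still intact, so it turns $Z\setminus G_{i-1}$ into $Z\setminus G_i$.
At the end the set is empty.
\end{proof}

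\begin{corollary}[Correctness]\label{cor:correct}
The circuit $Q_b(D)$ prepares $S_2(D)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:certificate-layer}, the state after the variable layer is $\sum_\tau\val(\tau)\ket\tau\otimes\chi(\tau)$.
By Fact~\ref{fact:cert}(4), every $\ket\alpha$ in the support of $\chi(\tau)$ has $T(\alpha)=\tau$.
So by Lemma~\ref{lem:erase}, the final state is $\ket\varnothing\otimes S_2(D)$.
\end{proof}

\section{Complexity}\label{sec:complexity}
\begin{lemma}\label{lem:dimensions}
The circuit $Q_b(D)$ has $O(N\log^3b)$ gates, $N+O(b\log^2b)$ ancillas and depth $O((N/b+\rank(D))\log^2b)$.
\end{lemma}
\begin{proof}
Each of $P_i,E_i,R_i$ makes $O(1)$ calls to $\Up_i$ and $\Down_i$.
Its remaining $O(|B_i|)$ gates can be scheduled in constant depth: since $D$ has fan-in and fan-out at most 2, each qubit takes part in only $O(1)$ of them.
So these subcircuits are $|B_i|$-efficient.
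The variable layer has $O(n)$ gates and constant depth.
In total there are $O(n+\sum_i|B_i|\log^3b)=O(N\log^3b)$ gates.
The depth is $O(t\log^2b)$, and \eqref{eq:blocks} bounds $t$.
Every subcircuit returns its work qubits to $\ket0$, so $O(b\log^2b)$ ancillas suffice besides the $q_g$.
\end{proof}

Ranks, blocks and coin states can be computed in linear time, up to complex arithmetic.
Once the sorting networks in Lemma~\ref{lem:sorting} are available, each gate of $Q_b(D)$ can be written down in polylogarithmic time.
The networks of \cite{aks} are constructible in polynomial time, and hence so is $Q_b(D)$.

One may use Batcher's networks \cite{batcher} instead.
They have depth $O(\log^2k)$, avoid the very large constants of \cite{aks}, and can be listed in time $k\log^{O(1)}k$.
Each of the three bounds in the definition of $k$-efficient then grows by a factor $\log k$.
With $b=\lceil N/\log^3N\rceil$ this gives $O(N\log^4N)$ gates, $O(N)$ ancillas and depth $O(\log^6N)$, and the circuit is generated in time $N\log^{O(1)}N$.

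\section{Preparing arbitrary weighted d-DNNF}\label{sec:normal}
So far $D$ was a normalized 2-d-DNNF and the target was $S_2(D)$.
The general case reduces to this one by the reweighting of \cite[Section~8]{hll}.
We include the argument, slightly changed so that unary gates receive weight 1.

\begin{lemma}\label{lem:normal}
Let $D$ be a weighted d-DNNF that describes $\psi$.
In linear time, up to complex arithmetic, one can compute a normalized 2-d-DNNF $D'$ of size $O(|D|)$ and a scalar $\omega$ with $|\omega|=1$ and $\psi=\omega S_2(D')$.
If $D$ is a 2-d-DNNF, then only the weights change.
\end{lemma}
\begin{proof}
Turn unary AND-gates into OR-gates of weight 1.
Replace each gate of fan-in above 2 by a balanced binary tree of gates of the same type, keeping any weights on the lowest wires and putting weight 1 elsewhere.
Realize each fan-out above 2 by a balanced tree of unary OR-gates of weight 1.
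The result is a 2-d-DNNF of linear size.
Its certificates correspond to those of $D$, with the same literals and values.
So we may assume that $D$ is a 2-d-DNNF.

Let $\ell(\tau)$ be the number of literals in $\tau$.
By Fact~\ref{fact:cert}(4),
\[
\psi=c\sum_{\tau\in\cert(D)}\kappa^{\ell(\tau)}\val(\tau)\chi(\tau),
\]
where $(c,\kappa)=(2^{n/2},2^{-1/2})$ if $\psi=S_1(D)$, and $(c,\kappa)=(1,1)$ if $\psi=S_2(D)$.
Define nonzero numbers $K_g$ by $K_g=\kappa$ for literals, and
\[
K_{a\times a'}=K_aK_{a'},\qquad
K_{wa}=wK_a,\qquad
K_{wa+w'a'}=\sqrt{|wK_a|^2+|w'K_{a'}|^2}.
\]
Obtain $D'$ by replacing the weight $w$ of each wire from an OR-gate $g$ to a child $a$ by $wK_a/K_g$.
Then $D'$ is normalized.
The new factors telescope over the tree $\tau$, so its new value is $\val'(\tau)=\kappa^{\ell(\tau)}\val(\tau)/K_r$.
Hence $\psi=\omega S_2(D')$ with $\omega=cK_r$.
By Corollary~\ref{cor:correct}, $S_2(D')$ is a unit vector, so $|\omega|=1$.
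\end{proof}

The phase $\omega$ costs one gate (Appendix~\ref{app:gates}).
Theorem~\ref{thm:blocks} and Corollary~\ref{cor:main} now follow from Corollary~\ref{cor:correct} and Lemmas~\ref{lem:dimensions} and~\ref{lem:normal}.

\section{Fewer ancillas for decision-DNNF}\label{sec:decision}
In a decision-DNNF the assignment shows directly which child to choose, so the set $Z(\alpha)$ is not needed.
The $q_g$ then only have to hold parts of certificates, which are small enough to be stored as lists.

\begin{proof}[Proof of Theorem~\ref{thm:decision}]
\emph{Small certificates.}
Regard unary AND-gates as OR-gates of weight 1.
Redirect each unary gate to its first descendant that is not unary, multiplying the weights on the way, and delete gates that become unreachable.
A certificate is a tree with at most $n$ leaves.
It now has at most three consecutive nodes with a single child in the tree: a unary gate, a decision, and a unary gate above a literal.
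So it has $O(n)$ gates.

Apply Lemma~\ref{lem:normal}, and call the result $D$ again.
It has $N=O(s)$ gates.
Each wire has become a path of length $O(\log s)$, so every certificate has at most
\[
\lambda=\min(N,\lceil c_1n\log s\rceil)
\]
gates, for some constant $c_1\geq1$.
Note that $n\leq\lambda$.
No binary OR-gates were added.
So each binary OR-gate still has a variable $x$ such that one child vanishes when $x=0$ and the other vanishes when $x=1$.
The selection $\zeta_\alpha$ that chooses according to these variables follows $\alpha$.

\emph{A simpler circuit.}
Let $\lambda\leq b\leq N$, and cut any topological order into $t=\lceil N/b\rceil$ blocks of at most $b$ gates.
Keep the certificate and variable layers, whose analysis did not use ranks.
Replace the other two layers by $R_t',\dots,R_1'$, in this order.
Here $R_i'$ runs $\Down_i$ on the wires of $D_{\zeta_\alpha}$ that end in $B_i$ and on the $q_g$ with $g\in G_{i-1}$, and adds the result to the block.
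Each bit describing these wires is a constant or a possibly negated $v_x$, so copying trees of total size $O(b)$ and depth $O(\log b)$ supply them.
By Lemma~\ref{lem:down}, $R_i'$ turns $T(\alpha)\cap G_i$ into $T(\alpha)\cap G_{i-1}$.
So this circuit also prepares $S_2(D)$.

It consists of $2t+1$ stages: the $P_i$, the variable layer and the $R_i'$.
Each stage is $b$-efficient, and touches $q_g$ only for $g$ in a fixed set $W$ of $O(b)$ gates.
For the variable layer, $W$ is the set of literals.
For the other stages it consists of the block, its parents, and the children of those parents.
Between stages, the $q_g$ are supported on subsets of certificates.

\emph{Compressing the $q_g$.}
Number the gates $1,\dots,N$.
For $|\sigma|\leq\lambda$, let $L(\sigma)$ be the list of its elements in decreasing order, padded with zeros to length $\lambda$.
This takes $O(b\log s)$ bits, and $L(\varnothing)$ is all zero.
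Consider the map
\begin{equation}\label{eq:unpack}
L(\sigma)\longmapsto\bigl(L(\sigma\setminus W),\ \sigma\cap W\bigr),
\end{equation}
whose second component is a vector of $|W|$ bits.
To compute it, sort the list entries together with the numbers in $W$, tagging each word by its origin.
Comparing neighbours reveals the numbers that occur in both.
Set these list entries to zero, and flag the matching words from $W$.
A second sort, by tag and then by number, separates the two components.
To compute the inverse, replace each bit by the corresponding number or by zero, sort these words together with the list, and keep the $\lambda$ largest.

By Lemma~\ref{lem:sorting}(1), both directions have bounded circuits of size $O(b\log^2s)$ and depth $O(\log s)$.
By Fact~\ref{fact:bennett}(1) and (3), there is a quantum circuit within the same bounds that performs \eqref{eq:unpack} and erases its input, for all $\sigma$ with $|\sigma|\leq\lambda$.

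We now store $L(\sigma)$ in place of $\ket\sigma$.
For each stage we apply this circuit, run the stage on the $|W|$ extracted qubits, and apply the inverse circuit.
The last step restores the list encoding, because the sets that occur after the stage again have at most $\lambda$ elements.

\emph{Counting.}
The resulting circuit has $O(tb\log^3s)=O(s\log^3s)$ gates and depth $O(t\log^2s)$.
It uses at most $c_2b\log^2s$ ancillas, for some constant $c_2$.
Take
\[
b=\min\bigl(N,\lfloor m/(c_2\log^2s)\rfloor\bigr).
\]
If $C$ is large enough, then $m\geq Cn\log^3s$ ensures $b\geq\lambda$.
Finally, $t=O(1+s\log^2s/m)$, which gives the claimed depth.
\end{proof}

\section{Related work}\label{sec:related}
\subsection{Weighted d-DNNF and FBDD}
The closest results are those of Hegeman, Lee and Laarman \cite{hll} and of Tanaka, Yamasaki and Murao \cite{tanaka}.
Table~\ref{tab:compare} compares the bounds.
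From \cite{hll} we take the superposition over certificates, the use of nonzero gates to erase it, and the reweighting.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
& Input & Gates & Ancillas & Depth\\
\hline
\cite{tanaka} & FBDD & $s$ & $s$ & $s$\\
\cite{hll} & 2-d-DNNF & $s$ & $s$ & $\depth(D)$\\
\cite{hll} & d-DNNF & $s$ & $s$ & $\depth(D)\log s$\\
\hline
Cor.~\ref{cor:main}(1) & d-DNNF & $s\log^3s$ & $s$ & $\log^4s$\\
Cor.~\ref{cor:main}(2) & d-DNNF & $s\log^3s$ & $s\log^2s$ & $\log n\log^2s$\\
Thm.~\ref{thm:decision} & decision-DNNF & $s\log^3s$ & $m$ & $s\log^4s/m+\log^2s$\\
\hline
\end{tabular}
\medskip
\caption{Bounds for exact preparation, up to constant factors. The last row requires $m\geq Cn\log^3s$.}
\label{tab:compare}
\end{table}

Our gate bound is larger by a factor $\log^3s$, so the circuit of \cite{hll} remains the better choice when $D$ is already shallow.
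We do not know whether $O(s)$ gates and polylogarithmic depth can be achieved together, or whether Theorem~\ref{thm:decision} extends to all weighted d-DNNF.

\subsection{Other related work}
\subsubsection{State preparation}
Optimal or nearly optimal trade-offs between depth and ancillas are known for states given by all their amplitudes \cite{sun,yuan-zhang} and for sparse states \cite{luo}.
Both kinds of input convert to decision trees.
In its range of $m$, Theorem~\ref{thm:decision} extends these trade-offs to all decision-DNNF, with weaker logarithmic factors.
Jiang et al.\ \cite{jiang} prepare states of levelized decision diagrams without any ancillas, with $O(ns)$ gates and depth.
The logarithmic-depth methods for matrix product states in \cite{malz,murota} rely on a fixed order of the qubits, and their depth bounds are polynomial in the bond dimension.

\subsubsection{Parallel evaluation}
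Arithmetic circuits of polynomial degree can be evaluated in polylogarithmic depth \cite{vsbr,mrk}, with size bounds that are at least quadratic.
In \cite[Section~9]{hll} this is combined with Grover--Rudolph preparation, which gives an approximate method of polynomial size whose depth bound still has a factor $n$.

Our subroutines avoid the polynomial overhead because paths are unique, and this idea has a history.
Chytil, Crochemore, Monien and Rytter \cite{chytil} use reachability in graphs with unique paths to save processors in the parallel recognition of unambiguous context-free languages.
Our evaluation by rank is in the same spirit.
Allender and Lange \cite{allender-lange} decide reachability in such graphs in logarithmic time on a parallel pointer machine.
The contraction in Lemma~\ref{lem:reach} is a form of the rake and compress operations of Miller and Reif \cite{miller-reif}.
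In knowledge compilation, Amarilli, Bourhis, Jachiet and Mengel \cite[Lemma~5.3]{amarilli} observed that the OR-gates of a d-DNNF in their normal form make up multitrees.
Lemma~\ref{lem:live} extends that observation to paths through AND-gates under a fixed assignment, which is what lets unique-path methods evaluate a whole d-DNNF.

\appendix

\section{Sorting and table lookup}\label{app:sorting}
Ajtai, Koml\'os and Szemer\'edi \cite{aks} give an explicit network that sorts $k$ keys with $O(\log k)$ levels of disjoint comparators.

\begin{proof}[Proof of Lemma~\ref{lem:sorting}]
(1) Implement each comparator as a chain of $\ell$ cells of constant size, starting at the most significant bit.
Cell $j$ receives bit $j$ of both words, and the result of comparing the preceding bits: less, equal or greater.
It outputs bit $j$ of the minimum and of the maximum, and passes the updated result to cell $j+1$.
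This is a bounded circuit of size $O(k\ell\log k)$.
Every connection between cells increases the level or the bit position and decreases neither.
So the depth is $O(\log k+\ell)$.

(2) Let the table be $y_1,\dots,y_k$ and the addresses $a_1,\dots,a_{2k}\in\{1,\dots,k\}$.
Form table records $(u,0,y_u)$ and request records $(a_j,j,0)$, and sort all $3k$ records lexicographically.
For each request, the nearest table record to its left now holds the requested word.

Initially, call only the table records \emph{filled}.
In step $i=0,\dots,\lceil\log_2 3k\rceil-1$, all unfilled records simultaneously copy the third field and the status of the record $2^i$ places to their left, if there is one.
By induction, after $i$ steps a record is filled exactly when the nearest table record at or before it is fewer than $2^i$ places away, and it then holds that record's word.
Keep a separate copy of the status bit for each bit of the third field.
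Each step is then a bounded circuit of size $O(k\log k)$ and constant depth.
A final sort by the second field puts the answers in the order of the requests.
\end{proof}

\section{The gate set}\label{app:gates}
A single-qubit unitary with at most two controls has an exact decomposition into $O(1)$ gates from $\{CX\}\cup U(2)$, without ancillas \cite[Sections~5 and~6]{barenco}.
Negated controls cost two $X$-gates each.
Every gate in $U(2)$ is a unit scalar times a gate in $SU(2)$.
Drop these scalars, and let $\theta$ be their product, multiplied by the phase $\omega$ of Lemma~\ref{lem:normal}.
Start the circuit by applying $\operatorname{diag}(\theta,\theta^{-1})\in SU(2)$ to any one qubit, which is still $\ket0$ at that point.
The resulting circuit uses only $\{X,CX\}\cup SU(2)$ and prepares $\psi$ exactly, including its global phase.
Its gate count and depth have grown by at most a constant factor.

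\end{document}
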